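# Bandit Regret Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lu (2026) showed that extra regret can buy a steadier bandit allocation but not a steadier regret: the worst-case standard deviation $\mathcal V_T$ of the pseudo-regret is $\tilde\Omega(\sqrt T)$ for every algorithm that learns. We ask whether a useless arm changes this, and find that it does. Suppose there are at least three arms and one of them is worse than the best by a constant. We prove that the Pareto frontier between $\mathcal V_T$ and the worst-case regret $\mathcal R_T$ is then $\mathcal R_T\cdot\mathcal V_T=\Theta(T)$, without logarithmic factors. In particular, sublinear regret is compatible with fluctuations that grow arbitrarily slowly, even when the best arms are tied. The frontier is attained by an algorithm that pulls inferior arms so as to cancel the first-order effect of its estimation error, and we show that such pulls are necessary. The same algorithm has order-optimal allocation variability. When the largest gap may shrink with $T$, we determine the frontier up to one logarithm.

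## 1. Introduction

In a multi-armed bandit (MAB), a decision maker spreads $T$ pulls over $K$ arms with unknown mean rewards. Suppose arm $i$ falls short of the best mean by $\Delta_i$ and receives $N_{i,T}$ pulls. The cost of these decisions is the pseudo-regret $\hat R_T=\sum_i\Delta_iN_{i,T}$. Most of bandit theory concerns its expectation, but a decision maker who runs the algorithm once is also exposed to its fluctuations.

Chen and Lu (2026) studied two kinds of fluctuation. The standard deviation of the pull counts, which they call *allocation variability*, can be reduced by accepting more regret. For the standard deviation of $\hat R_T$, which they call *regret variability*, they found a flat frontier at height $\tilde\Theta(\sqrt T)$. Their argument uses two arms. A third arm that is known to be bad offers neither reward nor information, so one would expect it to be irrelevant. The following informal calculation suggests otherwise.

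**Example 1.** Three arms have means $x$, $0$ and $-1$. Only $x$ is unknown, and its estimate $\hat x$ has error of order $T^{-1/2}$. Fix $T^{-1/2}\ll\varepsilon\ll1$ and let $x$ be near $\varepsilon/2$. A smooth rule gives arm 1 the share $\frac12+\frac{\hat x}{2\varepsilon}$ and arm 2 the rest. The mean reward per pull is $\frac x2+\frac{x\hat x}{2\varepsilon}$, so $\hat R_T$ fluctuates on the scale $\sqrt T$ whatever $\varepsilon$ is.

Now move a share $\hat x^2/(4\varepsilon)$ from arm 2 to arm 3. The mean reward per pull becomes
$$\frac x2+\frac{x^2}{4\varepsilon}-\frac{(\hat x-x)^2}{4\varepsilon}.$$
The regret is still of order $\varepsilon T$, but it now fluctuates on the scale $1/\varepsilon\ll\sqrt T$.

We call this use of an inferior arm *regret hedging*. The learner is not observing its regret and then correcting it, since it knows $\hat R_T$ only to within about $\sqrt T$. Instead, the estimation error cancels to first order. The example leaves open what happens when all means are unknown and the allocation determines the data. It also leaves open whether higher-order terms can be cancelled. Our question is:

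*How steady can the regret be made when some arm is clearly inferior?*

### 1.1. Contributions

**A trade-off between regret and regret variability.** On any instance class in which a Gaussian arm can pass through a tie, an algorithm with nontrivial regret satisfies $\mathcal R_T\mathcal V_T\ge\sigma^2T/55$ (Theorem 1). This holds at every horizon and requires no symmetry. The proof uses the second derivative of the likelihood, because hedging can remove the first-order term.

**The Pareto frontier and the `SemiDev` algorithm.** Suppose some arm is inferior by a constant. For every $R\in[\sqrt T,T]$, our algorithm has regret $O(R)$, regret variability $O(T/R)$ and allocation variability $O(T^{3/2}/R)$ (Theorem 2 and Corollary 1). Both variabilities are optimal up to constants. The same holds for arbitrary instances once a known dummy arm is appended.

**Necessity of hedging.** An algorithm that pulls the clearly inferior arms $O(\sqrt T\log T)$ times still has regret variability $\Omega(\sqrt T/\log T)$ (Proposition 1).

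**The transition to the flat frontier.** If the largest gap is only known to be at least $\delta$, the optimal regret variability at regret $R$ is, up to one logarithm,
$$\max\Big\{\frac TR,\ \min\Big\{\frac{T}{R\delta},\Big(\frac T\delta\Big)^{1/3}\Big\}\Big\}$$
(Theorem 3). The flat frontier of Chen and Lu is the endpoint $\delta=T^{-1/2}$.

### 1.2. Literature review

**Variability of bandit algorithms.** The closest work is Chen and Lu (2026). They prove $\mathcal R_T\mathcal S_T=\Omega(T^{3/2})$ for the worst-case allocation variability $\mathcal S_T$, and nearly match it with their `UCB-f` algorithm. Their Proposition 2 gives $\mathcal V_T=\Omega(\sqrt T/\log T)$, with an upper bound $O(\sqrt T\log T)$ for two arms. Wang, Ye and Zhong (2026) give a finite-time version of the allocation bound, close its logarithmic gap in $T$, and determine the dependence on $K$ within $\log K$. Praharaj and Khamaru (2025) and Halder et al. (2026) study the related notion of sampling stability. We know of no earlier result in which regret variability is polynomially below $\sqrt T$ uniformly over near-ties.

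**The distribution of regret.** Audibert et al. (2009), Fan and Glynn (2021) and Simchi-Levi et al. (2023) study the probability that regret far exceeds its mean. Kalvit and Zeevi (2021) and Fan and Glynn (2022) give limit theorems for particular algorithms. We optimize over all algorithms, and the fluctuations we consider are far smaller than the mean.

**Sources of the techniques.** Hu et al. (2006) applied the Cramér–Rao inequality to adaptive allocations. Variance bounds from higher likelihood derivatives go back to Bhattacharyya (1946). The cancellation in our algorithm is an instance of the envelope theorem (Milgrom and Segal 2002). Huang et al. (2017) use the stability of greedy choice over a curved set to bound expected regret. Our potential is the mean–semideviation risk measure (see Fischer 2003), and our rounding rule is the cumulative tracking of Garivier and Kaufmann (2016). Mannor and Tsitsiklis (2011) note that a variance-averse controller may incur losses on purpose, in a setting where the quantity being stabilized is observed.

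### 1.3. Organization of the paper

Section 2 gives the model. Section 3 states the lower bounds, and Section 4 presents the algorithm and the frontier. Section 5 gives two applications, Section 6 proves Theorem 1, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Preliminary

Arm $i\in[K]$ has i.i.d. rewards $X^i_1,X^i_2,\dots$ with mean $\mu_i$, independent across arms. An algorithm pulls $A_t$ and observes $r_t$ for $t\le T$, where $T\ge K$. It may be randomized and may know $T$. Let $N_{i,t}$ and $\hat\mu_{i,t}$ be the pull count and sample mean of arm $i$ after round $t$. Put $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\hat R_t=\sum_i\Delta_iN_{i,t}$.

**Definition 1 (Performance metrics).** On an instance $\nu$, the regret, regret variability and allocation variability are
$$R_T=\mathbb E\hat R_T,\qquad V_T=\operatorname{sd}(\hat R_T),\qquad S_T=\max_i\operatorname{sd}(N_{i,T}).$$
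Their suprema over a stated instance class are $\mathcal R_T$, $\mathcal V_T$ and $\mathcal S_T$.

**Definition 2 (Instance classes).** The *spread* of an instance is $s=\max_i\Delta_i$. Let $\mathfrak P_{\rm sg}$ be the class of $K$-armed instances with $\sigma$-sub-Gaussian rewards and means in $[-M,M]$.

- For $K\ge3$ and $0<\delta\le M$, the class $\mathfrak P_\delta$ consists of the instances in $\mathfrak P_{\rm sg}$ with $s\ge\delta$.
- For $K\ge2$, the class $\mathfrak P^+$ is obtained by appending to every instance in $\mathfrak P_{\rm sg}$ a dummy arm with constant reward $-2M$.

Neither class separates the best arm from the second best.

**Definition 3 (Tie line).** A *tie line* is a family $\{\nu(x):|x|\le M\}$ in which arm 1 is $\mathcal N(x,\sigma^2)$ and the other arms have fixed laws whose largest mean is $0$.

The class $\mathfrak P^+$ contains a tie line. So does $\mathfrak P_\delta$, namely the Gaussian instances with variance $\sigma^2$ and means
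$$(x,0,-\delta,\dots,-\delta).\tag{1}$$

### 2.1. Additional notation

For $x\in\mathbb R^K$, let $\bar x$ be the average of its entries, $\Delta_i(x)=\max_jx_j-x_i$ and $s(x)=\max_i\Delta_i(x)$. The uniform probability vector is $u$. For a random variable $Y$, $\|Y\|_q$ is its $L^q$ norm. The positive constants $c,C$ may change from line to line. Tildes hide powers of $\log T$.

## 3. An Impossibility Theorem

Our first result shows that the second-order term in Example 1 cannot be hedged away.

**Theorem 1.** *Consider any instance class that contains a tie line. Every algorithm with $\mathcal R_T\le MT/4$ satisfies*
$$\mathcal R_T\cdot\mathcal V_T\ \ge\ \frac{\sigma^2T}{55}.$$
*It also satisfies $\mathcal R_T\mathcal S_T\ge\sigma T^{3/2}/16$ and $\mathcal R_T\ge\sigma\sqrt T/8$.*

The last two inequalities are the known allocation and minimax bounds. We record them because we need them on our restricted classes. Only one mean is unknown on a tie line, so the theorem applies even if the learner knows the inferior arms exactly.

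### 3.1. The two ends of the regret scale

At the minimax rate $\mathcal R_T=O(\sqrt T)$, Theorem 1 gives $\mathcal V_T=\Omega(\sqrt T)$, so hedging cannot improve the order. At the other end, $\mathcal R_T=o(T)$ forces $\mathcal V_T\to\infty$. Section 4 shows that this divergence can be arbitrarily slow. Some regret condition is needed, since round-robin has $\mathcal V_T=0$.

### 3.2. Must the inferior arms be pulled?

On the line (1), let $\mathcal H_T=\sup_{|x|\le M}\mathbb E_x\sum_{i\ge3}N_{i,T}$.

**Proposition 1.** *There is $c=c(M,\sigma)>0$ such that, over $\mathfrak P_\delta$, every algorithm with $\mathcal R_T\le MT/4$ satisfies*
$$\mathcal V_T\ \ge\ \frac{cT}{\delta\,\mathcal H_T+\sqrt T\log T}.$$

Thus, to match Theorem 1 at regret $R\gg\sqrt T\log T$, an algorithm must on some instance spend $\Omega(R)$ regret on arms it could have discarded early.

The `UCB-f` algorithm does not do this. The regret analysis of Chen and Lu gives $\mathcal H_T=O(f(T)^2)$ for fixed $\delta$. If $f(T)=\tilde\Theta(T^\alpha)$ with $0<\alpha<\frac12$, its regret bound is $\tilde O(T^{1/2+\alpha})$, and Proposition 1 gives $\mathcal V_T=\tilde\Omega(T^{\min\{1/2,\,1-2\alpha\}})$. We now show that $T^{1/2-\alpha}$ is attainable at this regret.

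## 4. Achievability and Pareto Frontier

For $p\ge4$ and $x\in\mathbb R^K$, define
$$y_i=(x_i-\bar x)_+,\qquad D_p(x)=\Big(\frac1K\sum_iy_i^p\Big)^{1/p},\qquad W_p(x)=\bar x+D_p(x).$$
The function $W_p$ approximates $\max_ix_i$ for large $p$. At a nonconstant $x$ its gradient $P_p(x)$ is a probability vector, with entries
$$P_{p,i}(x)=w_i+\frac1K\Big(1-\sum_jw_j\Big),\qquad w_i=\frac1K\Big(\frac{y_i}{D_p(x)}\Big)^{p-1}.\tag{2}$$
At a constant $x$, set $P_p(x)=u$. The weights $w_i$ concentrate on the leading arms. The remainder is shared by all arms and acts as the hedge.

Unlike the log-sum-exp potential behind softmax, $W_p$ is positively homogeneous. Hence $\langle P_p(x),x\rangle=W_p(x)$, and
$$\langle P_p(\hat\mu),\mu\rangle=W_p(\hat\mu)+\langle\nabla W_p(\hat\mu),\mu-\hat\mu\rangle.\tag{3}$$
The true value of the plug-in allocation is therefore the nonrandom number $W_p(\mu)$ minus a second-order Taylor remainder.

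**Algorithm 1 (`SemiDev`).** The inputs are $T$ and a parameter $\kappa>0$. For $t=1,\dots,T$:

1. Set $p_t=\kappa^{-1}(t/T)^{3/4}$.
2. If $t\le K$ or $p_t<2K$, call $t$ a *warm-up round* and set $Q_t=u$. Otherwise set $Q_t=P_{p_t}(\hat\mu_{t-1})$.
3. Pull $A_t\in\arg\max_i\big\{\sum_{j\le t}Q_{i,j}-N_{i,t-1}\big\}$.

**Theorem 2.** *Let $K\ge2$. Consider any instance with $\sigma$-sub-Gaussian rewards whose spread satisfies $\kappa s\ge\sigma/\sqrt T$. With $C$ depending only on $K$, `SemiDev` achieves*
$$R_T\le C(\kappa sT+s),\qquad V_T\le C\Big(\frac{\sigma^2}{\kappa s}+s\Big),\qquad S_T\le C\Big(\frac{\sigma\sqrt T}{\kappa s}+1\Big).$$

The proof is in Appendix B. On $\mathfrak P_\delta$ we have $s\in[\delta,2M]$, and we take $\kappa=\sigma R/(\delta T)$. On $\mathfrak P^+$ we have $s\in[M,3M]$, and we take $\kappa=\sigma R/(MT)$. Together with Theorem 1, this gives our main result.

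**Corollary 1.** *Fix $K,M,\sigma,\delta$ and consider either $\mathfrak P_\delta$ or $\mathfrak P^+$. Uniformly over $R\in[\sqrt T,T]$, `SemiDev` achieves*
$$\mathcal R_T=O(R),\qquad\mathcal V_T=O(T/R),\qquad\mathcal S_T=O(T^{3/2}/R).$$
*Among algorithms with $\mathcal R_T\le MT/4$, the Pareto frontier is therefore $\mathcal R_T\mathcal V_T=\Theta(T)$. It is attained simultaneously with $\mathcal R_T\mathcal S_T=\Theta(T^{3/2})$.*

For example, with regret $T^{0.9}$, the optimal regret variability of a two-armed problem is $\tilde\Theta(T^{1/2})$. Appending a dummy arm lowers it to $\Theta(T^{0.1})$.

### 4.1. When the spread is small

We next let $\delta$ depend on $T$. Rescale rewards so that $\sigma=1$, and define
$$F(R,\delta)=\max\Big\{\frac TR,\ \min\Big\{\frac T{R\delta},\Big(\frac T\delta\Big)^{1/3}\Big\}\Big\}.$$

**Theorem 3.** *Let $K\ge3$, $T^{-1/2}\le\delta\le M/2$ and $\sqrt T\le R\le MT/32$. Over $\mathfrak P_\delta$, with constants depending only on $K$ and $M$:*

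*(a) Every algorithm with $\mathcal R_T\le R$ has $\mathcal V_T\ge cF(R,\delta)/\log(M/\delta)$.*

*(b) Some algorithm has $\mathcal R_T\le CR$ and $\mathcal V_T\le CF(R,\delta)$.*

The proof is in Appendix C. For $\delta\le1$, the frontier consists of two hyperbolas joined by a plateau:

| Regret budget | Regret variability $F(R,\delta)$ |
|---|---|
| $R\le(T^2\delta)^{1/3}$ | $T/R$ |
| $(T^2\delta)^{1/3}\le R\le(T/\delta)^{2/3}$ | $(T/\delta)^{1/3}$ |
| $R\ge(T/\delta)^{2/3}$ | $T/(R\delta)$ |

At $\delta=1$ the plateau is a single point. At $\delta=T^{-1/2}$ it has height $\sqrt T$ and covers the whole range of regrets, which is the flat frontier of Chen and Lu.

## 5. Implications

**Implications for platform operations.** When ratings are noisy measurements of service quality, $\hat R_T$ is the quality that users actually lose. A platform averse to this risk may minimize $R_T+V_T^\rho$, the analogue of the objective that Chen and Lu study for $S_T$.

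**Corollary 2.** *Fix $\rho>0$. On either class in Corollary 1,*
$$\inf_{\rm algorithms}\ \sup_\nu\,\big(R_T+V_T^\rho\big)=\Theta\big(\sqrt T\vee T^{\rho/(1+\rho)}\big).$$

*Proof.* For the upper bound, take $R=\sqrt T\vee T^{\rho/(1+\rho)}$ in Corollary 1. The lower bound is immediate if $\mathcal R_T>MT/4$. Otherwise, combine Theorem 1 with $\max\{\mathcal R_T,\mathcal V_T^\rho\}\ge(\mathcal R_T\mathcal V_T)^{\rho/(1+\rho)}$. ∎

In particular, the minimax mean-plus-variance of the pseudo-regret is $\Theta(T^{2/3})$. By Proposition 1, it is $\tilde\Omega(T)$ on $\mathfrak P_\delta$ for algorithms with $\mathcal H_T=\tilde O(\sqrt T)$.

**Implications for statistical inference.** Hedging does not remove the noise in the rewards themselves, but it can make that noise the only first-order source of error. Suppose all rewards are Gaussian with variance $\sigma^2$. Then $G=\sum_t(r_t-\mu_{A_t})/(\sigma\sqrt T)$ is exactly standard normal, and
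$$\Big\|\frac{\sum_tr_t-\mathbb E\sum_tr_t}{\sigma\sqrt T}-G\Big\|_2=\frac{V_T}{\sigma\sqrt T}.$$
Under `SemiDev` the right side is $O(\sqrt T/R)$, uniformly over these instances in $\mathfrak P_\delta$. When $R\gg\sqrt T$, the usual normal interval for the algorithm's expected average reward is therefore asymptotically valid, including at ties and near-ties.

## 6. Proof of Theorem 1

Fix a tie line and let $\mu(x)$ be the mean vector of $\nu(x)$. Put $N=(N_{i,T})_{i}$ and
$$g(x)=\mathbb E_xN,\qquad\psi(x)=\langle g'(x),\mu(x)\rangle.$$
The first lemma shows that a small regret variability limits how fast pulls can move to arm 1.

**Lemma 1.** *The function $g$ is smooth. On $[-M,M]$ it satisfies $|g_1'|\le\mathcal S_T\sqrt T/\sigma$ and $|\psi|\le\mathcal V_T\sqrt T/\sigma$. For $0<a\le M$,*
$$g_1(a)-g_1(-a)\ \le\ \mathcal V_T\Big(\frac{2\sqrt T}\sigma+\frac{2\sqrt2\,aT}{\sigma^2}\Big).\tag{4}$$

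*Proof.* The vector $N$ is a bounded function of the first $T$ rewards of each arm and an independent random seed. Only the law of arm 1 depends on $x$. Let $G=\sum_{j\le T}(X^1_j-x)/(\sigma\sqrt T)$, which is standard normal under $\nu(x)$. Differentiating the Gaussian density gives
$$g'(x)=\frac{\sqrt T}\sigma\,\mathbb E_x[NG],\qquad g''(x)=\frac T{\sigma^2}\,\mathbb E_x[N(G^2-1)].$$
The variables $G$ and $G^2-1$ are centered, with variances $1$ and $2$. Also $\langle N,\mu(x)\rangle=T\mu^*-\hat R_T$ has standard deviation at most $\mathcal V_T$ under $\nu(x)$. Cauchy–Schwarz gives the bounds on $g_1'$ and $\psi$, together with
$$|\langle g''(x),\mu(x)\rangle|\le\sqrt2\,\mathcal V_TT/\sigma^2.$$
Only the first coordinate of $\mu(x)$ varies, so the product rule yields
$$g_1'(x)=\psi'(x)-\langle g''(x),\mu(x)\rangle.$$
Integrating over $[-a,a]$ proves (4). ∎

The second lemma shows that low regret requires this movement.

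**Lemma 2.** *If $\mathcal R_T\le MT/4$, then $b=4\mathcal R_T/T$ lies in $(0,M]$ and $g_1(b)-g_1(-b)\ge T/2$.*

*Proof.* For $0<x\le M$,
$$R_T(\nu(x))\ge x\,(T-g_1(x)),\qquad R_T(\nu(-x))\ge x\,g_1(-x).\tag{5}$$
Continuity of $g_1$ at $0$ rules out $\mathcal R_T=0$. Taking $x=b$ gives $g_1(b)\ge3T/4$ and $g_1(-b)\le T/4$. ∎

*Proof of Theorem 1.* Lemma 2 and the bound on $g_1'$ give $T/2\le2b\,\mathcal S_T\sqrt T/\sigma$, that is, $\mathcal R_T\mathcal S_T\ge\sigma T^{3/2}/16$. Since $\mathcal S_T\le T/2$, we get $\mathcal R_T\ge\sigma\sqrt T/8$. Now (4) with $a=b$ gives
$$\frac T2\le\mathcal V_T\Big(\frac{2\sqrt T}\sigma+\frac{8\sqrt2\,\mathcal R_T}{\sigma^2}\Big)\le(16+8\sqrt2)\frac{\mathcal R_T\mathcal V_T}{\sigma^2}.$$
The theorem follows because $32+16\sqrt2<55$. ∎

## 7. Concluding Remarks

An arm that is irrelevant to expected regret can change the optimal regret variability by a power of $T$. With such an arm, the frontier is $\mathcal R_T\mathcal V_T=\Theta(T)$. Three questions remain open.

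- Our upper-bound constants are exponential in $K$, and we have not determined the correct dependence.
- Theorem 3 leaves a factor $\log(M/\delta)$ when the spread vanishes.
- `SemiDev` uses the horizon. We have not shown that one algorithm can stay on the frontier at all times.

## Appendix

### A. Proof of Proposition 1

Rescale so that $\sigma=1$, and write $V=\mathcal V_T$, which is positive by Theorem 1. We may assume $V\le\sqrt T/16$, since otherwise the claim is immediate.

Let $a=1/(24V)$ and take $b$ from Lemma 2. By (4), $g_1(a')-g_1(-a')\le T/4$ for $0<a'\le\min\{a,b\}$. Lemma 2 then forces $a<b$ and
$$\int_{a\le|x|\le b}g_1'(x)\,dx\ge T/4.$$

Put $h=\sum_{i\ge3}g_i$, so that $0\le h\le\mathcal H_T$. On the line (1) we have $\psi=xg_1'-\delta h'$, and hence $g_1'=(\psi+\delta h')/x$. Integration by parts gives
$$\Big|\int_a^b\frac{h'(x)}x\,dx\Big|=\Big|\frac{h(b)}b-\frac{h(a)}a+\int_a^b\frac{h(x)}{x^2}\,dx\Big|\le\frac{\mathcal H_T}a,$$
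and the same bound holds on $[-b,-a]$. Since $|\psi|\le V\sqrt T$,
$$T/4\le2V\sqrt T\log(b/a)+48V\delta\,\mathcal H_T.$$
Finally, $b/a\le24MV\le\frac32M\sqrt T$. ∎

### B. Proof of Theorem 2

In this appendix $C$ depends only on $K$. We first study the map $P_p$, then bound the algorithm's deviations along each sample path.

**Lemma 3.** *Let $p\ge4$ and $x,\mu\in\mathbb R^K$.*

*(a) $P_p(x)$ is a probability vector, and $\langle P_p(x),\mu\rangle\le W_p(\mu)$, with equality if $x=\mu$.*

*(b) Put $W_\infty(\mu)=\max_i\mu_i$. For $p\le q\le\infty$,*
$$0\le W_q(\mu)-W_p(\mu)\le s(\mu)\,(1/p-1/q)\log K.$$

*Proof.* (a) The case of constant $x$ is clear. Otherwise $\frac1K\sum_i(y_i/D_p(x))^p=1$, so Jensen's inequality gives $\sum_iw_i\le1$. By Hölder's inequality,
$$\langle P_p(x),\mu\rangle=\bar\mu+\sum_iw_i(\mu_i-\bar\mu)\le\bar\mu+D_p(\mu),$$
with equality if $x=\mu$.

(b) Power means increase with the exponent and $\ell_p$ norms decrease. Hence $K^{-(1/p-1/q)}D_q\le D_p\le D_q\le s(\mu)$. Now use $1-e^{-z}\le z$. ∎

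The next lemma shows that an arm needs to be estimated accurately only relative to its own gap. Set
$$c_0=\frac{4^{-K}}{2K},\qquad\eta_0=\frac{c_0}{200K^2}.$$

**Lemma 4.** *Let $p\ge2K$. Let $\mu$ have gaps $\Delta_i$ and spread $s>0$, and put $\varepsilon=s/p$.*

*(a) Suppose $|x_i-\mu_i|\le\eta(\varepsilon+\Delta_i)$ for all $i$, where $\eta\le\eta_0$. Then*
$$W_p(\mu)-\langle P_p(x),\mu\rangle\le100K^2\eta^2\varepsilon,\qquad\max_i|P_{p,i}(x)-P_{p,i}(\mu)|\le200K^2\eta,$$
*and $P_{p,i}(x)\ge c_0$ whenever $\Delta_i\le\varepsilon$.*

*(b) Suppose $|x_i-\mu_i|\le\eta_0(\varepsilon'+\Delta_i)$ for all $i$, where $\varepsilon'\ge\varepsilon$. Then $\sum_iP_{p,i}(x)\Delta_i\le C\varepsilon'$.*

*Proof.* **Step 1: the Hessian.** Since $p\ge4$, the function $W_p$ is twice continuously differentiable at every nonconstant $z$. Put $\varepsilon_z=s(z)/p$. We claim that for all $h\in\mathbb R^K$,
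$$0\le h^\top\nabla^2W_p(z)h\le40K\varepsilon_z\sum_i\frac{h_i^2}{(\varepsilon_z+\Delta_i(z))^2}.\tag{6}$$

Let $y_i=(z_i-\bar z)_+$, $D=D_p(z)$ and $I=\{i:y_i>0\}$. The numbers $\pi_i=(y_i/D)^p/K$ form a probability distribution on $I$. Differentiating twice gives
$$h^\top\nabla^2W_p(z)h=(p-1)\,D\operatorname{Var}_{i\sim\pi}\Big(\frac{h_i-\bar h}{y_i}\Big).$$
Let $y^*=\max_iy_i\in[s(z)/K,\,s(z)]$ and $a_i=y_i/y^*$. Bound the variance by the second moment about $-\bar h/y^*$, and use $KD^{p-1}\ge(y^*)^{p-1}$. This gives
$$h^\top\nabla^2W_p(z)h\le\frac p{y^*}\sum_{i\in I}a_i^{p-2}\big(h_i-\bar h(1-a_i)\big)^2\le\frac{2K}{\varepsilon_z}\sum_{i\in I}a_i^{p-2}\big(h_i^2+\bar h^2(1-a_i)^2\big).$$

For $i\in I$,
$$a_i^{p-2}\le e^{-p(1-a_i)/2}\le\frac4{(1+p(1-a_i))^2},\qquad p(1-a_i)=\frac{p\,\Delta_i(z)}{y^*}\ge\frac{\Delta_i(z)}{\varepsilon_z}.$$
Write $J=\sum_{i\in[K]}\varepsilon_z^2h_i^2/(\varepsilon_z+\Delta_i(z))^2$. The terms $a_i^{p-2}h_i^2$ then sum to at most $4J$. The terms containing $\bar h^2$ sum to at most
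$$\frac{4K\bar h^2}{p^2}\le\frac{4\varepsilon_z^2}{s(z)^2}\sum_ih_i^2\le16J,$$
because $\varepsilon_z+\Delta_i(z)\le2s(z)$. This proves (6).

**Step 2: perturbing the gaps.** Suppose $|z_i-\mu_i|\le(\varepsilon'+\Delta_i)/8$ for all $i$. Then $|\max_iz_i-\mu^*|\le\varepsilon'/8$, so
$$|\Delta_i(z)-\Delta_i|\le(2\varepsilon'+\Delta_i)/8.\tag{7}$$

**Step 3: part (a).** Apply (7) with $\varepsilon'=\varepsilon\le s/4$ to any $z$ on the segment from $\mu$ to $x$. It gives $|s(z)-s|\le s/4$ and $\varepsilon_z+\Delta_i(z)\ge(\varepsilon+\Delta_i)/2$. Along the segment, (6) therefore implies
$$0\le h^\top\nabla^2W_p(z)h\le200K\varepsilon\sum_i\frac{h_i^2}{(\varepsilon+\Delta_i)^2}.$$
The right side is at most $200K^2\eta^2\varepsilon$ for $h=x-\mu$, and at most $200K/\varepsilon$ for a coordinate vector. Taylor's theorem and (3) give the first inequality. The second follows by integrating the Hessian along the segment and applying Cauchy–Schwarz to this positive semidefinite form.

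If $\Delta_i\le\varepsilon$, then at $\mu$ we have $y_i/D\ge y_i/y^*\ge1-K/p$. Since $K/p\le1/2$,
$$P_{p,i}(\mu)\ge(1-K/p)^p/K\ge2c_0.$$
The second inequality now gives $P_{p,i}(x)\ge c_0$.

**Step 4: part (b).** The claim is trivial if $\varepsilon'\ge s$. Otherwise (7) gives $s(x)\le2s$ and $\Delta_i\le2\Delta_i(x)+\varepsilon'$. By Lemma 3,
$$\sum_iP_{p,i}(x)\Delta_i(x)=\max_ix_i-W_p(x)\le2\varepsilon\log K.$$
Combining these bounds proves (b). ∎

Now fix an instance with spread $s>0$. Let $\bar Q_t$ be the target allocation computed from the true means: it equals $u$ in warm-up rounds and $P_{p_t}(\mu)$ otherwise. Define the nonrandom quantities
$$\bar R_n(\kappa)=\sum_{t\le n}\big(\mu^*-\langle\bar Q_t,\mu\rangle\big),\qquad\varepsilon_v=\kappa s\,(T/v)^{3/4}\quad(0<v\le T).$$
Then $\varepsilon_t=s/p_t$ and $\sum_{t\le T}\varepsilon_t\le4\kappa sT$.

Each summand of $\bar R_n$ is at most $s$, and $s\le2K\varepsilon_t$ when $p_t<2K$. After warm-up the summand is at most $\varepsilon_t\log K$, by Lemma 3. Hence, for $n\le T$,
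$$0\le\bar R_n(\kappa)\le8K\kappa sT+Ks.\tag{8}$$

Let $\hat\mu_i(n)$ be the mean of the first $n$ rewards of arm $i$. We control all the randomness through the single variable
$$Z=\frac1{\kappa s}\max_i\max_{1\le n\le T}\Big(\frac nT\Big)^{5/8}|\hat\mu_i(n)-\mu_i|.$$

**Lemma 5.** *On every sample path, for all $n\le T$ and all $i$,*
$$|\hat R_n-\bar R_n(\kappa)|\le Cs+C\kappa sT\,(Z^2+Z^6),\qquad\Big|N_{i,T}-\sum_{t\le T}\bar Q_{i,t}\Big|\le K+CTZ.$$

*Proof.* **Tracking.** Let $d_{i,t}=\sum_{j\le t}Q_{i,j}-N_{i,t}$, so that $\sum_id_{i,t}=0$. The quantities compared in step 3 of the algorithm sum to $1$, so their maximum is positive. By induction $d_{i,t}>-1$ for all $i$, and hence $d_{i,t}<K-1$. In particular, each arm is pulled exactly once in the first $K$ rounds.

**Accuracy of the estimates.** Put $C_1=(K+1)/c_0$ and $\eta_v=C_1Z(v/T)^{1/8}$. We claim that for every round $t>K$ and every real $v\in(0,t]$ with $\eta_v\le\eta_0$,
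$$|\hat\mu_{i,t-1}-\mu_i|\le\eta_v(\varepsilon_v+\Delta_i)\quad\text{for all }i.\tag{9}$$

We use strong induction on $t$. Fix $i$ and define $m\in(0,v]$ by $\varepsilon_m=\max\{\varepsilon_v,\Delta_i\}$. Every round $j<m$ satisfies $j<t$, $\eta_j\le\eta_0$ and $\Delta_i\le\varepsilon_j$.

Each such round has $Q_{i,j}\ge c_0$. This is clear for a warm-up round. For any other round it follows from Lemma 4(a) and the induction hypothesis at round $j$ with $v=j$.

There are at least $m-1$ such rounds, so tracking gives $N_{i,t-1}\ge c_0m-K$. Since also $N_{i,t-1}\ge1$, we get $N_{i,t-1}\ge m/C_1$. Therefore
$$|\hat\mu_{i,t-1}-\mu_i|\le C_1Z\kappa s\,(T/m)^{5/8}=\eta_m\varepsilon_m\le\eta_v(\varepsilon_v+\Delta_i),$$
which proves (9).

**Summing over rounds.** Let $\ell_t=\langle\bar Q_t-Q_t,\mu\rangle$. In warm-up rounds $Q_t=\bar Q_t$. In other rounds $\ell_t\ge0$ by Lemma 3(a), and there are two cases.

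*Case 1: $\eta_t\le\eta_0$.* Apply (9) with $v=t$ and Lemma 4(a). They give $\ell_t\le CZ^2\varepsilon_t$ and $|Q_{i,t}-\bar Q_{i,t}|\le CZ$.

*Case 2: $\eta_t>\eta_0$.* Choose $v<t$ with $\eta_v=\eta_0$. Then $\varepsilon_v=\kappa s(C_1Z/\eta_0)^6\ge\varepsilon_t$. By (9) and Lemma 4(b),
$$\ell_t\le\sum_iQ_{i,t}\Delta_i\le C\kappa sZ^6.$$
Also $|Q_{i,t}-\bar Q_{i,t}|\le1\le\eta_t/\eta_0\le CZ$.

Finally,
$$\hat R_n-\bar R_n(\kappa)=\sum_{t\le n}\ell_t-\sum_i\Delta_id_{i,n}.$$
Summing the bounds from the two cases and using $|d_{i,n}|\le K$ proves both assertions. ∎

*Proof of Theorem 2.* Let $\zeta=\sigma/(\kappa s\sqrt T)$. By Doob's inequality and the sub-Gaussian moment bound,
$$\Big\|\max_{n\le m}\,n\,|\hat\mu_i(n)-\mu_i|\Big\|_{12}\le C\sigma\sqrt m.$$
The block $T2^{-k-1}<n\le T2^{-k}$ therefore contributes at most $C\zeta2^{-k/8}$ to $\|Z\|_{12}$. Summing over blocks and arms gives $\|Z\|_{12}\le C\zeta$. By Lemma 5, for every $\kappa>0$ and $n\le T$,
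$$\|\hat R_n-\bar R_n(\kappa)\|_2\le C\Big(s+\frac{\sigma^2}{\kappa s}(1+\zeta^4)\Big).\tag{10}$$

The hypothesis of the theorem is $\zeta\le1$, so (10) gives the bound on $V_T$. The bound on $R_T$ follows from (8), (10) and $\sigma^2/(\kappa s)\le\kappa sT$. The second part of Lemma 5 gives $S_T\le K+CT\zeta$. ∎

### C. Proof of Theorem 3

Here $\sigma=1$, and constants depend only on $K$ and $M$. Write $F=F(R,\delta)$. The assumptions imply $(T/\delta)^{1/3}\le\sqrt T$ and $32/M\le F\le\sqrt T$.

#### C.1. Lower bound

Write $V=\mathcal V_T$ and $L=\log(M/\delta)\ge\log2$. Theorem 1 gives $V\ge T/(55R)$, so it remains to prove
$$V\ge\frac cL\min\Big\{\frac T{R\delta},\Big(\frac T\delta\Big)^{1/3}\Big\}.\tag{11}$$
We may assume $V\le\sqrt T/8$. We first find an instance with small spread and large regret, and then dilate its gaps.

Let $a=\min\{\delta,1/(12V)\}$. On the line (1), inequality (4) gives $g_1(a)-g_1(-a)\le T/2$. By (5), one of $\nu(a)$ and $\nu(-a)$ has regret at least $aT/4$. Let $\mu^*$ and $\Delta_i$ be its best mean and gaps. Then $\mu^*\in[0,\delta]$ and $\max_i\Delta_i\in[\delta,2\delta]$.

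For $1\le\lambda\le\Lambda:=M/(2\delta)$, the unit-variance Gaussian instance with means $\mu^*-\lambda\Delta_i$ belongs to $\mathfrak P_\delta$. Its pseudo-regret is $\lambda Y$, where $Y=\sum_i\Delta_iN_{i,T}$. Put $\varphi(\lambda)=\mathbb E_\lambda Y$. Then
$$\varphi(1)\ge aT/4,\qquad\varphi(\Lambda)\le R/\Lambda,\qquad\operatorname{sd}_\lambda(Y)\le V/\lambda.$$
Also $\varphi>0$, because these laws are mutually absolutely continuous.

The score of the observed history with respect to $\lambda$ is $-\sum_t\Delta_{A_t}(r_t-\mu^*+\lambda\Delta_{A_t})$. It is a sum of martingale differences, with variance $\mathbb E_\lambda\sum_i\Delta_i^2N_{i,T}\le2\delta\varphi(\lambda)$. Cauchy–Schwarz gives
$$|\varphi'(\lambda)|\le\frac V\lambda\sqrt{2\delta\varphi(\lambda)}.$$
Integrating $(\sqrt\varphi)'$ over $[1,\Lambda]$, we obtain
$$\sqrt{aT/4}\ \le\ \sqrt{2R\delta/M}+V\sqrt\delta\,L.$$

If $a=\delta$, then $R\le MT/32$ gives $V\ge\sqrt T/(4L)$. If $a=1/(12V)$, one of the two terms on the right is at least half the left side, so
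$$V\ge\frac{MT}{384R\delta}\qquad\text{or}\qquad V^3\ge\frac T{192\,\delta L^2}.$$
Each alternative implies (11). ∎

#### C.2. Upper bound

Suppose first that $T/(R\delta)\le(T/\delta)^{1/3}$. Then $\kappa=R/T$ satisfies $\kappa\delta\ge T^{-1/2}$. Theorem 2 gives $\mathcal R_T\le CR$ and $\mathcal V_T\le C(T/(R\delta)+M)\le CF$.

Otherwise $F=\max\{T/R,(T/\delta)^{1/3}\}$. Put $B=T/F$, so that
$$\sqrt T\le B\le\min\{R,T\delta\},\qquad\sqrt{B/\delta}\le F.$$
We use a pilot phase to tune $\kappa$ to the unknown spread.

1. Pull the arms in complete cycles. Stop after the first cycle at which the largest and smallest cumulative rewards differ by at least $B$, or after $\bar n=\lfloor T/K\rfloor$ cycles. Let $\tau$ be the number of cycles.
2. Discard these samples, and run the first $T-K\tau$ rounds of `SemiDev` with inputs $T$ and $\kappa=\tau/T$.

Fix an instance with spread $s\ge\delta$, and let $n_0=\min\{B/s,\bar n\}$. Then $B/(2K)\le n_0s\le B$ and $Bs\ge1$.

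**Length of the pilot.** Let $\Xi_m=\max_i\max_{n\le m}n|\hat\mu_i(n)-\mu_i|$, with an empty maximum equal to $0$. If $\tau<n_0$, then
$$n_0s\le B\le\tau s+2\Xi_\tau.\tag{12}$$
Hence $s(n_0-\tau)_+\le2\Xi_{n_0}$, and $\|\Xi_{n_0}\|_2\le C\sqrt{B/s}$ by Doob's inequality.

For $z\ge2$, inequality (12) and the sub-Gaussian maximal inequality give
$$\mathbb P(\tau\le n_0/z)\le\mathbb P(\Xi_{n_0/z}\ge B/4)\le2Ke^{-B^2z/(32n_0)}\le2Ke^{-z/32}.$$
Thus $\mathbb E(n_0/\tau)^{10}\le C$.

We can have $\tau>n_0$ only if $n_0=B/s$. In that case, comparing a best arm with a worst arm gives, for integers $n\ge n_0$,
$$\mathbb P(\tau>n)\le e^{-s^2(n-n_0)^2/(4n)}\le e^{-s^2(n-n_0)^2/(8n_0)}+e^{-s^2(n-n_0)/8}.$$
So $\|(\tau-n_0)_+\|_2\le C(1+\sqrt{n_0}/s+1/s^2)$. Since $Bs\ge1$, the two tails together give
$$s\,\|\tau-n_0\|_2\le C\big(s+\sqrt{B/s}\big)\le CF.\tag{13}$$

**Fluctuations given the pilot.** For integers $1\le n\le\bar n$, define
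$$\Phi(n)=n\sum_i\Delta_i+\bar R_{T-Kn}(n/T).$$
Given the pilot, the unused rewards are independent with their original laws, so (10) applies with $\kappa=\tau/T$. For this value,
$$\frac1{\kappa s}\le2K\frac{n_0}\tau F,\qquad\zeta\le2K\frac{n_0}\tau.$$
Squaring (10) and using the tenth-moment bound on $n_0/\tau$ gives
$$\|\hat R_T-\Phi(\tau)\|_2\le CF.\tag{14}$$

**Sensitivity to the pilot.** We claim that $|\Phi(n+1)-\Phi(n)|\le Cs$. Increasing $n$ by one has three effects.

- It adds $K$ pilot rounds and removes $K$ later rounds. Each contributes at most $s$.
- It turns at most $3K+1$ further rounds into warm-up rounds, because $\kappa\mapsto T\min\{1,2K\kappa\}^{4/3}$ is $3KT$-Lipschitz. Each of these summands changes by at most $s$.
- In each remaining round after warm-up, it changes $1/p_t$ by $T^{-1}(T/t)^{3/4}$. By Lemma 3(b), the total effect is at most $4s\log K$.

This proves the claim. Together with (13) and (14), it yields
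$$\|\hat R_T-\Phi(\lceil n_0\rceil)\|_2\le CF,$$
so $V_T\le CF$. By (8), $\Phi(\lceil n_0\rceil)\le C(B+s)$. Hence $R_T\le C(B+s+F)\le CR$. ∎

## References

Audibert, J.-Y., R. Munos, C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Chen, Y., J. Lu (2026). Bandit allocational instability. arXiv:2602.07472.

Fan, L., P. W. Glynn (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Fan, L., P. W. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.

Fischer, T. (2003). Risk capital allocation by coherent risk measures based on one-sided moments. *Insurance: Mathematics and Economics* 32.

Garivier, A., E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.

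Halder, B., I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru (2026). Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184.

Hu, F., W. F. Rosenberger, L.-X. Zhang (2006). Asymptotically best response-adaptive randomization procedures. *Journal of Statistical Planning and Inference* 136.

Huang, R., T. Lattimore, A. György, C. Szepesvári (2017). Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *Journal of Machine Learning Research* 18.

Kalvit, A., A. Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

Mannor, S., J. N. Tsitsiklis (2011). Mean-variance optimization in Markov decision processes. *ICML*.

Milgrom, P., I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70.

Praharaj, S., K. Khamaru (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

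Simchi-Levi, D., Z. Zheng, F. Zhu (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Wang, K., Y. Ye, H. Zhong (2026). Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
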